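# Narrow-Mirror ZAP: The Exact Price of Assumption-Lean False Discovery Rate Control with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZAP procedures of Leung and Sun imitate an oracle through a working model, and are required to control the false discovery rate (FDR) even if that model is wrong. We determine how many true discoveries this requirement costs when the model is right. For $m$ hypotheses, the answer is a water-filling formula: one pours a specified volume of order $1/m$ into the conditional density of the transformed $z$-values and measures the height of its centre of mass. No valid procedure loses asymptotically less. A version of ZAP with a narrow, weighted mirror attains the bound and controls the FDR in finite samples. In ZAP's beta-mixture model the price is $Cm^{1/3}$ with an explicit constant, and it is attained without knowledge of the parameters. For normal effects of size $\mu$ whose direction is determined by the covariate, the price is $C'm\exp(-\mu\sqrt{2\log m})$. The power results assume a strict form of the condition that the oracle cannot be improved by randomizing its threshold.

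## 1. Introduction

Large testing problems often supply a covariate with each hypothesis, and many methods use it to gain power while controlling the FDR (Benjamini and Hochberg, 1995). If the law of the data is known, the benchmark is the oracle that thresholds the conditional local false discovery rate, or CLfdr (Sun and Cai, 2007). Methods such as AdaPT (Lei and Fithian, 2018) and ZAP (Leung and Sun, 2022) approximate this oracle with a working model, and then calibrate their rejections without trusting the model. ZAP's mirror statistics do so by counting the observations that fall where the fitted density is lowest.

Leung and Sun find that their finite-sample procedure is less powerful than their asymptotic one, and suggest that this loss is what an exact guarantee costs. This raises a quantitative question. *Suppose the working model is correct. How many of the oracle's true discoveries must be given up by a procedure that would also control the FDR if the model were false, and which mirror attains the minimum?*

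Existing optimality theory mostly concerns the leading term of the power, or a restricted class of procedures. Nie and Wu (2023) find the first-order limit for a known model. Durand (2019) proves first-order optimality among weighted step-up procedures. Chao and Fithian (2021) find the best order of unmasking for a given mask, and Chakraborty, Lee and Katsevich (2026) compute the limiting power of particular masking methods.

The closest work has no covariates. Neuvial (2013) studies the Benjamini–Hochberg (BH) procedure with kernel estimates of the null proportion, which converge at rate $m^{-2/5}$ at a quadratic minimum. Gao (2023) and Gao and Roquain (2026) give data-driven Storey estimators with finite-sample FDR control, the latter nearly optimal among adaptive BH procedures. To our knowledge, the smallest loss of expected discoveries over all valid procedures has not been determined at a given law, with or without covariates.

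This paper makes two contributions. The first is a lower bound on that loss, with its exact constant. It applies at each fixed regular law, even to procedures tailored to that law. The second is a procedure with finite-sample FDR control that attains the bound, and does so adaptively over ZAP's working model.

Section 2 formulates the problem and outlines the ideas. Section 3 gives the lower bound and the procedures. Section 4 evaluates the price in examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Problem Formulation and Basic Framework

### 2.1. The problem statement

Let $(H_i,U_i,X_i)$, $i\le m$, be independent and identically distributed. Here $H_i=0$ marks a true null, $U_i=\Phi(Z_i)$ is the $u$-value of the $z$-value $Z_i$, and $X_i$ is a covariate. Given $X_i=x$, a null $u$-value is uniform, so $U_i$ has density

$$h_x(u)=(1-w_x)+w_x h_{1,x}(u),\qquad 0<u<1. \tag{2.1}$$

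A procedure, possibly randomized, returns a set $\mathcal R$ of $R$ rejections, of which $V$ are null. Its false discovery proportion is $\mathrm{FDP}=V/(R\vee1)$. We call it *valid* if $\mathbb E[\mathrm{FDP}]\le\alpha$ under every law of the form (2.1).

The data identify $h_x$ but not $w_x$ (Genovese and Wasserman, 2004). The largest null probability compatible with $h_x$ is its *floor* $\pi_x$. Put

$$\pi_x=\operatorname*{ess\,inf}_u h_x(u),\qquad g_x=h_x-\pi_x,\qquad \ell_x=\pi_x/h_x,\qquad L_i=\ell_{X_i}(U_i).$$

The *least favourable law* for $h$ has $1-w_x=\pi_x$, and its CLfdr is $L_i$. We measure power by the expected number of true discoveries under that law,

$$\mathrm{ETD}=\mathbb E\sum_{i\in\mathcal R}(1-L_i).$$

This is the actual ETD if each $h_{1,x}$ has infimum zero. In general it is the smallest ETD among the laws that generate the same data.

The oracle rejects $\{i:L_i\le t_0\}$, where $t_0$ solves $\mathbb E[L\mid L\le t_0]=\alpha$. Write

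$$r_0=P(L\le t_0),\qquad v_0=\alpha r_0,\qquad d_0=(1-\alpha)r_0.$$

The oracle has FDR at most $\alpha$ under the least favourable law, and its ETD is $md_0$. The *regret* of a procedure at $h$, and the *price of validity* at $h$, are

$$\mathrm{Reg}_m=md_0-\mathrm{ETD},\qquad \mathrm{Reg}_m^*=\inf_{\text{valid procedures}}\mathrm{Reg}_m .$$

### 2.2. Power loss in assumption-lean testing

The price depends on how $h_x$ approaches its floor. We consider three cases.

**Example 2.1 (Flat floor).** The Lebesgue measure of $\{g_x=0\}$ is bounded away from zero.

**Example 2.2 (ZAP's beta mixture).** With $\mathrm{Be}$ denoting a beta density,

$$h^\theta_x(u)=1-\pi_{l,x}-\pi_{r,x}+\pi_{l,x}\,\mathrm{Be}(u;k_{l,x},\gamma_l)+\pi_{r,x}\,\mathrm{Be}(u;\gamma_r,k_{r,x}).$$

The pair $(\pi_{l,x},\pi_{r,x})$ is multinomial logistic in $\tilde x=(1,x^T)^T$. The shapes $k_{l,x},k_{r,x}\in(0,1)$ are logistic in $\tilde x$, and $\gamma_l,\gamma_r>2$ are fixed. The vector $\theta$ of all regression coefficients lies in a compact set $\Theta$. The covariate space is compact, and $\mathbb E[\tilde X\tilde X^T]$ is nonsingular.

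**Example 2.3 (Direction determined by the covariate).** Given $X=x$,

$$Z\sim(1-w_x)\mathcal N(0,1)+w_x\mathcal N(\pm\mu,1).$$

Here $\mu>0$, the sign is a function of $x$, and $w_x$ stays in a compact subset of $(0,1)$. This includes Examples 2.1 and 2.3 of Leung and Sun.

We will show that the price is bounded in the first case. It is of order $m^{1/3}$ in the second and of order $m\exp(-\mu\sqrt{2\log m})$ in the third.

By comparison, the prototype ZAP procedure loses order $m$ discoveries in the last two cases, even with $\ell_x$ as its assessor. Its mirror region is as wide as its rejection region, so the integral of $g_x$ over the mirror does not vanish. Its FDP estimate therefore has a positive limiting bias, which keeps its threshold bounded away from $t_0$.

### 2.3. The water-filling framework and a preview of contributions

For the lower bound, fill the lowest part of $h_x$ with extra mass of order $1/m$. This adds only $O(1)$ observations and is almost undetectable. It can nevertheless raise the floor, and hence the admissible null probability, by much more than $1/m$. A valid procedure must either leave part of its FDR level unused or react strongly to a few observations. The first choice loses power linearly. The second makes the threshold noisy and loses power quadratically.

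The same water profile is the optimal mirror. We use it to give each hypothesis a share of $\alpha$, and average that share over the hypothesis's own null distribution. The averages serve as weights in a step-up procedure. Because the shares add up to exactly $\alpha$, we can compute the unused level to the required precision.

Several ingredients come from earlier work.

- The change-of-measure argument is of Chapman–Robbins type; see Low (1995) and Derumigny and Schmidt-Hieber (2023) for its use in bias–variance problems.
- Conditional expectations of error budgets are used in conditional calibration (Fithian and Lei, 2022; Luo, Fithian and Lei, 2022).
- Up to scale, our weights are compound e-values of the leave-one-out kind used by Zhao and Zhou (2024) and Ignatiadis, Wang and Ramdas (2026). The latter also integrate a normalized share over a null law.
- Fitting a model to censored data follows Li and Barber (2019) and Ignatiadis and Huber (2021).

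What is new is the formula for the price, the lower bound over all valid procedures, and a calibration that matches its constant.

## 3. Narrow-Mirror ZAP Procedures

### 3.1. Preliminaries: the oracle curve and the water-filling mirror

Let $c_x(t)=\mathrm{Leb}\{u:\ell_x(u)\le t\}$ be the null distribution function of the CLfdr.

**Assumption 1.** There is an open interval $I\ni t_0$, with closure in $(0,1)$, on which each $c_x$ is twice continuously differentiable. Uniformly in $x$ and $t\in I$, the quantities $\pi_x,c_x(t),c_x'(t)$ are bounded away from zero, and $c_x'(t),|c_x''(t)|$ are bounded.

Given $X=x$, the variable $L$ then has density $\pi_xc_x'(t)/t$ on $I$. Let $F$ be the distribution function of $L$, and put $f=F'(t_0)$, $s_x=c_x(t_0)$ and $s_x'=c_x'(t_0)$. Thus

$$\mathbb E[\pi_Xs_X]=v_0,\qquad \mathbb E[\pi_Xs'_X]=t_0f.$$

An oracle that rejects a fraction $\rho$ of the hypotheses has FDR $q(\rho)$ and true discovery fraction $d(\rho)$, where

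$$v(\rho)=\int_0^\rho F^{-1},\qquad q(\rho)=v(\rho)/\rho,\qquad d(\rho)=\rho-v(\rho),\qquad q(0)=0 .$$

At $\rho=r_0$, the first and second derivatives of $d$ with respect to $q$ are $\lambda$ and $-\kappa$, where

$$\lambda=\frac{r_0(1-t_0)}{t_0-\alpha},\qquad \kappa=\frac{r_0^2}{(t_0-\alpha)^2}\left\{\frac{1-\alpha}{(t_0-\alpha)f}-\frac{2(1-t_0)}{r_0}\right\}. \tag{3.1}$$

**Assumption 2.** We have $\kappa>0$, and the curve lies strictly below its tangent:

$$G(\rho):=d_0+\lambda\{q(\rho)-\alpha\}-d(\rho)>0\quad\text{for all }\rho\in[0,1]\setminus\{r_0\}.$$

If $G$ is negative somewhere, a random choice between two thresholds beats the oracle by order $m$ (Nie and Wu, 2023), so the oracle is the wrong benchmark. Under Assumptions 1 and 2, no procedure that controls the FDR at the least favourable law beats it by more than $O(1)$; see Appendix A.

Define the *water level* $\eta_x>0$ by

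$$\int_0^1(\eta_x-g_x)_+\,du=\nu_x,\qquad \nu_x=\frac{\kappa\,s_x\pi_x}{m\lambda r_0}. \tag{3.2}$$

The *water-filling mirror* $K_x$, and the height $\zeta_x$ of the water's centre of mass above the floor, are

$$K_x=\frac{(\eta_x-g_x)_+}{\nu_x},\qquad \zeta_x=\int_0^1K_x\,\frac{\eta_x+g_x}{2}\,du .$$

The price of validity will turn out to be

$$\boxed{\;P_m=\frac{m\lambda}{r_0}\,\mathbb E[s_X\zeta_X].\;} \tag{3.3}$$

**Assumption 3.** $\sup_x\eta_x\to0$ as $m\to\infty$.

Convergence for each $x$ is automatic, so this assumption asks only for uniformity.

### 3.2. A lower bound for all valid procedures

**Theorem 3.1.** *Under Assumptions 1–3, for each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $m$, every valid procedure satisfies*

$$\mathrm{Reg}_m\ge(1-\epsilon)P_m-C_\epsilon .$$

The procedure may depend on $h$ and on the covariate law. It need not use mirrors, masking or thresholds.

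### 3.3. Finite-sample narrow-mirror ZAP

A *design* consists of two numbers $\hat v_0,\hat\psi$ and, for each $x$:

- an assessor $a_x:(0,1)\to[0,1]$, with null distribution function $\hat c_x(t)=\mathrm{Leb}\{a_x\le t\}$;
- a rejection zone $\mathcal Z_x\subset(0,1)$;
- a mirror $\hat K_x:(0,1)\to[0,\infty)$ that vanishes on $\mathcal Z_x$;
- two numbers $\hat s_x,\hat s_x'$.

The design may be learned. Fix *training zones* $\mathcal T_x\subset(0,1)$, possibly empty. We allow any design that is a measurable function of the training data $\{(X_i,U_i1\{U_i\in\mathcal T_{X_i}\})\}_{i\le m}$. We require that $\mathcal Z_x$ is disjoint from $\mathcal T_x$ and that $\hat K_x$ vanishes on $\mathcal T_x$.

**Algorithm 1 (Narrow-mirror ZAP).**

1. Put $Y_i=\hat K_{X_i}(U_i)$. Put $S_i=\hat c_{X_i}(a_{X_i}(U_i))$ if $U_i\in\mathcal Z_{X_i}$, and $S_i=\infty$ otherwise.
2. With $0/0=0$, compute
$$\tau=\hat\psi\Big(\hat v_0-\frac1m\sum_j\hat s_{X_j}Y_j\Big),\qquad B_i=\alpha\,\frac{(\hat s_{X_i}+\tau\hat s'_{X_i})_+Y_i}{\sum_j(\hat s_{X_j}+\tau\hat s'_{X_j})_+Y_j}.$$
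3. Let $B_i(u)$ be the value of $B_i$ when Step 2 is repeated with $Y_i$ replaced by $\hat K_{X_i}(u)$, keeping the design fixed. Put $W_i=\int_0^1B_i(u)\,du$.
4. Let $R=\max\{k\ge0:\#\{i:S_i\le kW_i\}\ge k\}$. Reject $\{i:S_i\le RW_i\}$.

**Theorem 3.2 (Finite-sample FDR control).** *Suppose that, given all $(H_i,X_i)$ and the non-null $u$-values, the null $u$-values are independent and uniform. For every design, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{FDP}\mid\{H_i,X_i\}_{i\le m}]\le\alpha .$$

The *exact design* for $h$ has empty training zones and takes

$$a_x=\ell_x,\quad \hat K_x=K_x,\quad (\hat s_x,\hat s_x')=(s_x,s_x'),\quad \hat v_0=v_0,\quad \hat\psi=\psi:=\frac1{(t_0-\alpha)f}.$$

Its rejection zone is $\{\ell_x\le t_1,\ K_x=0\}$, for a fixed $t_1\in I$ above $t_0$.

In this design, the sum in the definition of $\tau$ estimates $v_0$. The algorithm responds to a discrepancy by moving the CLfdr threshold to about $t_0+\tau$. The factors $s_x+\tau s_x'$ spread that correction over covariate values as the oracle would.

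**Theorem 3.3 (The price of validity).** *Under Assumptions 1–3, for each $\epsilon>0$, Algorithm 1 with the exact design satisfies*

$$\mathrm{Reg}_m\le(1+\epsilon)P_m+C_\epsilon .$$

*Consequently $\mathrm{Reg}_m^*/P_m\to1$ if $P_m\to\infty$, and $\mathrm{Reg}_m^*=O(1)$ if $P_m$ is bounded.*

### 3.4. A data-driven procedure for the beta-mixture model

The exact design uses $h$. In ZAP's working model it can be learned at negligible cost. Given training zones, estimate $\theta\in\Theta$ by minimizing

$$\sum_i\Big[\int_{\mathcal T_{X_i}}(h^\theta_{X_i})^2\,du-2h^\theta_{X_i}(U_i)1\{U_i\in\mathcal T_{X_i}\}\Big]. \tag{3.4}$$

A *fitted model* consists of the estimated density and the empirical law of the covariates used in the fit.

**Algorithm 2 (Data-driven narrow-mirror ZAP).**

1. Set aside the first $m_0=\lceil m^{1/4}\rceil$ hypotheses, which are never rejected. Apply (3.4) to them with zones $(1/4,3/4)$. Call the estimate $\tilde\theta$, and let $\tilde t$ be the oracle threshold of this fitted model.
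2. Put
$$\mathcal Z_x=\{\ell^{\tilde\theta}_x\le(1+2\tilde t)/3\},\qquad \mathcal T_x=\{(1+2\tilde t)/3<\ell_x^{\tilde\theta}\le(2+\tilde t)/3\}.$$
3. Apply (3.4) with these training zones to the other $m-m_0$ hypotheses. Compute the remaining ingredients of the exact design from this second fitted model, with $m-m_0$ in place of $m$.
4. If an ingredient is undefined, or a mirror does not vanish on $\mathcal Z_x\cup\mathcal T_x$, reject nothing. Otherwise run Algorithm 1 on these $m-m_0$ hypotheses.

**Theorem 3.4.** *Algorithm 2 has the guarantee of Theorem 3.2 whether or not the beta mixture is correct. If the data follow Example 2.2, $\alpha<\mathbb E\pi_X$ and Assumption 2 holds, then its regret is $(1+o(1))\,\mathrm{Reg}_m^*$.*

## 4. Explicit Prices

In Examples 2.2 and 2.3, Assumption 1 holds at every $\alpha\in(0,\mathbb E\pi_X)$, and Assumption 3 holds whenever $\kappa>0$. Assumption 2 is generic in the following sense. For almost every slope $\lambda\in(0,\sup_{\rho>0}d(\rho)/q(\rho))$, the function $d-\lambda q$ has a unique maximizer, and Assumption 2 holds at the corresponding level. Appendix E proves these facts.

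**Corollary 4.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) In Example 2.1, $\mathrm{Reg}_m^*=O(1)$.*

*(b) In Example 2.2, let $\underline u_x$ minimize $h_x$. Then*

$$\mathrm{Reg}_m^*\sim\frac35\left(\frac{9\lambda\kappa^2}{32\,r_0^5}\right)^{1/3}\mathbb E\Big[\{s_X^5\,\pi_X^2\,h_X''(\underline u_X)\}^{1/3}\Big]\;m^{1/3}.$$

*The mirror $K_x$ is asymptotically the Epanechnikov density centred at $\underline u_x$, with half-width $\{3\nu_x/(2h_x''(\underline u_x))\}^{1/3}$.*

*(c) In Example 2.3,*

$$\mathrm{Reg}_m^*\sim\frac{\lambda}{r_0}\,\mathbb E[s_Xw_X]\,e^{\mu^2/2}\;m\,e^{-\mu\sqrt{2\log m}} .$$

Part (b) shows that ZAP's mirror statistics are centred in the right place, but that the mirror should have width of order $m^{-1/3}$. This is narrower than the width $m^{-1/5}$ that is best for estimating the floor, because bias enters the regret linearly.

Part (c) concerns a setting in which $z$-values have a clear advantage over two-sided $p$-values. There the true oracle is attainable to first order, yet every valid procedure eventually loses more than $m^{1-\delta}$ discoveries, for each $\delta>0$.

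Leung and Sun also note that masking makes power unstable. Some instability is unavoidable for any valid procedure with near-optimal power.

**Corollary 4.2.** *In the setting of Corollary 4.1(b), every sequence of valid procedures with regret $O(m^{1/3})$ satisfies*

$$\liminf_m\, m^{2/3}\operatorname{Var}(\mathrm{FDP})>0$$

*under the least favourable law.*

The oracle's FDP has variance of order $1/m$.

## 5. Discussion

An assumption-lean guarantee has an unavoidable cost, given by (3.3). In ZAP's own model this cost is much smaller than the loss from a mirror of fixed width, and learning the parameters does not change its leading term.

The results have several limits. Assumption 2 can fail, for example for weak normal signals at small levels, and we do not treat that regime. Power is measured under the least favourable law, and other decompositions of $h$ lead to other objectives. The filled density in the lower bound need not be a normal mixture, so validity over normal mixtures alone may be cheaper. Adaptation is proved only for the beta mixture. Finally, the power statements are asymptotic, and we have not studied the algorithms numerically.

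## Appendix A. Comparison with the oracle

Constants $C$ and $O(\cdot)$ terms do not depend on $m$, $x$, $i$ or $\epsilon$. Limits are taken as $m\to\infty$ with $\epsilon$ small and fixed. A subscript $i$ means evaluation at $X_i$. Put

$$\bar\eta=\mathbb E\eta_X,\qquad \eta_{\max}=\sup_x\eta_x,$$

$$A=\frac{\mathbb E[s_X\eta_X]}{r_0},\qquad b=\frac{\mathbb E[s_X\int K_Xg_X]}{r_0},\qquad \sigma^2=\frac\lambda\kappa(A-b).$$

Since $\eta_x\ge\nu_x$ and $\eta_x/2\le\zeta_x\le\eta_x$, we have $1/m\le C\bar\eta$ and $A\asymp P_m/m\asymp\bar\eta$. Also $K_x\le Cm\eta_x$. By (3.3),

$$P_m/m=\lambda A-\kappa\sigma^2/2=\lambda b+\kappa\sigma^2/2. \tag{A.1}$$

Using (3.2) and $\nu_x\int K_x^2=\eta_x-\int K_xg_x$, we obtain

$$m\,\mathbb E\Big[\frac{\nu_X^2}{\pi_X}\int K_X^2\Big]=\frac{\kappa^2\sigma^2}{\lambda^2},\qquad \frac1m\,\mathbb E\Big[s_X^2\pi_X\int K_X^2\Big]=r_0^2\sigma^2. \tag{A.2}$$

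Let $\bar S_i=c_{X_i}(L_i)$. Let $\Delta$ be the largest difference, over halfspaces of $\mathbb R^5$, between the empirical and true laws of $(L_i,\bar S_i,s_i,s_i',\eta_i)$. Halfspaces form a VC class, so $\mathbb E\Delta^4\le C/m^2$ with a universal constant (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Let $\hat F$ be the empirical distribution function of the $L_i$, and put $\xi=\int_0^{t_0}(\hat F-F)$. Then $\mathbb E\xi=0$ and $|\xi|\le\Delta$. For any rejection set, define

$$r=R/m,\qquad y=r-r_0,\qquad Q=\frac1{R\vee1}\sum_{i\in\mathcal R}L_i,$$

$$D(t)=\frac1m\sum_{i\in\mathcal R\,\triangle\,\{j:L_j\le t\}}|L_i-t|=\int_0^t\hat F-(t-Q)r,$$

$$\mathcal L=d_0+\lambda(Q-\alpha)-r(1-Q)+(1+\lambda/r_0)\xi .$$

Under the least favourable law, $Q$ is the conditional mean of the FDP given the data and the rejection set. The variable $\mathcal L$ is bounded, and

$$\mathrm{Reg}_m/m=\lambda(\alpha-\mathbb EQ)+\mathbb E\mathcal L. \tag{A.3}$$

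Since $\int_0^{t_0}F=t_0r_0-v_0$, we have $rQ=v_0+t_0y+D(t_0)-\xi$. Substitution gives the exact identities

$$r(Q-\alpha)=(t_0-\alpha)y+D(t_0)-\xi,\qquad \mathcal L=\Big(1+\frac\lambda{r_0}\Big)D(t_0)-\frac\lambda{r_0}\,y(Q-\alpha). \tag{A.4}$$

**Lemma A.1.** *Under Assumptions 1 and 2, every rejection set satisfies*

$$\mathcal L\ge C^{-1}\{D(t_0)+y^2\}-C\Delta^2. \tag{A.5}$$

*For each small $\epsilon>0$ there are $\delta,C_\epsilon>0$ such that every rejection set also satisfies*

$$\mathcal L\ge(1-\epsilon)\frac\kappa2\min\{(Q-\alpha)^2,\delta^2\}-C_\epsilon\Delta^2. \tag{A.6}$$

*Proof.* If $r<G(0)/2$, then $\mathcal L\ge G(0)/2-C\Delta\ge G(0)/4-C\Delta^2$. Both claims follow, since $D(t_0)$ and $|y|$ are at most one.

Suppose $r\ge G(0)/2$, and put $e_1=rQ-v(r)+\xi$. For $t=F^{-1}(r)$ we have $tr-\int_0^tF=v(r)$ and $|t-t_0|\le C|y|$. Hence $D(t)\ge0$ implies $e_1\ge-C\Delta|y|$. Therefore

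$$\mathcal L=G(r)+\Big(1+\frac\lambda r\Big)e_1+\frac{\lambda\xi y}{r_0r}\ \ge\ G(r)+|e_1|-C\Delta|y| .$$

Let $q_1=q'(r_0)=(t_0-\alpha)/r_0$. As $y\to0$, we have $G(r)=\kappa q_1^2y^2/2+o(y^2)$. Assumption 2 and compactness then give $G(r)\ge y^2/C$ on $[G(0)/2,1]$. It follows that

$$\mathcal L\ge(1-\epsilon/2)G(r)+|e_1|-C_\epsilon\Delta^2 .$$

Now $D(t_0)=v(r)-v_0-t_0y+e_1\le Cy^2+|e_1|$. Taking $\epsilon=1$ proves (A.5).

Next, $Q-\alpha=q(r)-\alpha+(e_1-\xi)/r$. If $|y|+|e_1|$ is below a small constant depending on $\epsilon$, this gives

$$(1-\epsilon)\frac\kappa2(Q-\alpha)^2\le(1-\epsilon/2)G(r)+C_\epsilon(e_1^2+\Delta^2),$$

with $C_\epsilon e_1^2\le|e_1|$. Otherwise $(1-\epsilon/2)G(r)+|e_1|$ exceeds a positive constant, and we take $\delta$ small. This proves (A.6). ∎

By (A.3) and (A.5), any procedure with $\mathbb EQ\le\alpha$ has $\mathrm{Reg}_m\ge-C$, as claimed in Section 3.1.

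## Appendix B. Proof of the lower bound

*Proof of Theorem 3.1.* It suffices to consider large $m$ and a sequence of valid procedures with $\mathrm{Reg}_m\le P_m$. Validity gives $\mathbb EQ\le\alpha$, so (A.3) and (A.5) imply

$$\mathbb E[D(t_0)+y^2]=O(\bar\eta). \tag{B.1}$$

**Step 1: the filled law.** Keep the covariate law and put

$$h_x^+=\frac{h_x+\nu_xK_x}{1+\nu_x}=\frac{\max(h_x,\pi_x+\eta_x)}{1+\nu_x}.$$

This density has floor $(\pi_x+\eta_x)/(1+\nu_x)$. Its least favourable CLfdr is

$$\min\{1,L_i(1+\eta_i/\pi_i)\}=:L_i+J_i,\qquad 0\le J_i\le C\eta_{\max}.$$

Let $\bar J=\sum_{i\in\mathcal R}J_i/(R\vee1)$, and let $\Lambda$ be the likelihood ratio of the sample under $h^+$ relative to $h$. Validity at $h^+$ says that $\mathbb E[\Lambda(Q+\bar J)]\le\alpha$. Since $\mathbb E\Lambda=1$,

$$\alpha-\mathbb EQ\ge\mathbb E[\Lambda\bar J]+\mathbb E[(\Lambda-1)(Q-\alpha)]. \tag{B.2}$$

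**Step 2: moments of $\Lambda$.** Write $\Lambda=\prod_i(1+\vartheta_i)$, where

$$\vartheta_i=\frac{\nu_iK_i(U_i)/h_i(U_i)-\nu_i}{1+\nu_i}.$$

These variables are independent and centred, with $|\vartheta_i|\le C\eta_{\max}\to0$. By $h_x\ge\pi_x$ and (A.2),

$$\chi^2:=m\,\mathbb E\vartheta_1^2\le\kappa^2\sigma^2/\lambda^2=O(\bar\eta).$$

Thus $\mathbb E\Lambda^k=1+\binom k2\chi^2+o(\bar\eta)$ for $k=2,3,4$. Expanding the powers gives

$$\mathbb E(\Lambda-1)^2\le\kappa^2\sigma^2/\lambda^2+o(\bar\eta),\qquad \mathbb E(\Lambda-1)^4=o(\bar\eta). \tag{B.3}$$

**Step 3: the increase in the FDP.** For large $m$, we have $J_i=\eta_i/h_i(U_i)$ whenever $L_i\le t_0$. Hence $m^{-1}\sum_iJ_i1\{L_i\le t_0-\epsilon\}$ has mean

$$\mathbb E[\eta_Xc_X(t_0-\epsilon)]\ge(1-C\epsilon)r_0A.$$

Its variance is at most $C\eta_{\max}\bar\eta/m=o(\bar\eta^2)$.

The unrejected hypotheses contribute at most $C\eta_{\max}D(t_0)/\epsilon$ to this average. By (B.1), that is $o_P(\bar\eta)$. Also $r\to r_0$ and $\Lambda\to1$ in probability. Since $\Lambda\bar J\ge0$, we conclude that

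$$\mathbb E[\Lambda\bar J]\ge(1-C\epsilon-o(1))A. \tag{B.4}$$

**Step 4: the trade-off.** Put $\kappa'=(1-\epsilon)\kappa$. For $z\ge0$ and $0\le p\le1$,

$$zp-\frac{\kappa'}2\min(p,\delta)^2\le\frac{z^2}{2\kappa'}+z1\{z>\kappa'\delta^2/2\}\le\frac{z^2}{2\kappa'}+C_\epsilon z^4 .$$

Apply this with $z=\lambda|\Lambda-1|$ and $p=|Q-\alpha|$. Combining (A.3), (A.6) and (B.2)–(B.4) yields

$$\frac{\mathrm{Reg}_m}m\ge(1-C\epsilon)\lambda A-\frac{\kappa\sigma^2}{2(1-\epsilon)}-o(\bar\eta)-\frac{C_\epsilon}m .$$

The theorem follows from (A.1) after rescaling $\epsilon$. ∎

## Appendix C. Proof of finite-sample FDR control

*Proof of Theorem 3.2.* Fix a null $i$ and condition on all variables except $U_i$. Write $\mathbb E_i$ for the resulting expectation.

All values $U_i\notin\mathcal T_{X_i}$ give the same training data, and hence the same design $\mathcal D_i$. Under this design the weight of $i$ does not depend on $U_i$; call it $W_i^\circ$. Every permitted mirror vanishes on the training zone, so

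$$\mathbb E_iB_i=W_i^\circ .$$

Hypothesis $i$ can be rejected only if $U_i$ lies in the rejection zone of $\mathcal D_i$. On that zone $Y_i=0$, so all weights and all $S_j$ with $j\ne i$ are constant.

Let $R_i\ge1$ be the number of rejections under $\mathcal D_i$ when $Y_i$ and $S_i$ are both set to zero. By the definition of the step-up rule, on the rejection zone $i$ is rejected exactly when $S_i\le R_iW_i^\circ$. In that case $R=R_i$. Therefore, with all ingredients taken from $\mathcal D_i$,

$$\mathbb E_i\frac{1\{i\in\mathcal R\}}{R\vee1}=\frac{\mathrm{Leb}\{u\in\mathcal Z_{X_i}:\hat c_{X_i}(a_{X_i}(u))\le R_iW_i^\circ\}}{R_i}\le W_i^\circ=\mathbb E_iB_i. \tag{C.1}$$

Sum over the nulls and use $\sum_iB_i\le\alpha$. ∎

Let $\mathcal E_i$ be the event that the Lebesgue measure in (C.1) equals $R_iW_i^\circ$. It is determined by the covariates and $(U_j)_{j\ne i}$. On it, (C.1) is an equality. Under the least favourable law, this gives

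$$\mathbb EQ\ge\sum_i\mathbb E[(1-H_i)B_i1_{\mathcal E_i}]=\sum_i\mathbb E[L_iB_i1_{\mathcal E_i}]. \tag{C.2}$$

## Appendix D. Proof of the upper bound

We treat exact and learned designs together.

**Definition D.1.** A sequence of designs is *accurate* if there are constants $t_0<t_1\le t_2$ in $I$, numbers $\delta_m=o(\sqrt{\bar\eta})$ and $\epsilon_m\to0$, and events $\mathcal A$ determined by the training data, with $P(\mathcal A^c)=o(\bar\eta)$. On $\mathcal A$, the following must hold for all $x$.

(a) $\{\ell_x\le t_1\}\subset\mathcal Z_x\subset\{\ell_x\le t_2\}$, and $\hat c_x$ is continuous on $I$.

(b) The errors $\sup_u|a_x-\ell_x|$, $|\hat s_x-s_x|$, $|\hat s_x'-s_x'|$, $|\hat v_0-v_0|$ and $|\hat\psi-\psi|$ are at most $\delta_m$.

(c) $\hat K_x$ is a probability density, $K_x$ vanishes on $\mathcal T_x$, and

$$\hat K_x\le Cm\eta_x1\{g_x\le C\eta_x\},\qquad \int|\hat K_x-K_x|\le\epsilon_m.$$

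By Assumption 3, the exact design is accurate for large $m$. Theorem 3.3 thus follows from the next result and Theorem 3.1.

**Proposition D.2.** *Under Assumptions 1–3, Algorithm 1 with an accurate design satisfies $\mathrm{Reg}_m\le(1+\epsilon)P_m+C_\epsilon$ for each $\epsilon>0$.*

*Proof.* We bound the two terms in (A.3). Throughout, $\epsilon$ is small and $m$ is large.

**Step 1: the mirror sums.** Put $Y_i^*=K_i(U_i)$ and $n=(v_0,t_0f)$, and define

$$N=(N_0,N_1)=\frac1m\sum_i(\hat s_i,\hat s_i')Y_i,\qquad N^*=\frac1m\sum_i(s_i,s_i')Y_i^* .$$

Since $\mathbb E[Y_i^*\mid X_i]=\pi_i+\int K_ig_i$, we have $\mathbb EN^*=n+O(\bar\eta)$. On the support of $K_x$, we have $h_x\le\pi_x+\eta_x$. Using (A.2) and $Y_i^*\le Cm\eta_i$, we get

$$\mathbb E(N_0^*-v_0)^2\le r_0^2\sigma^2+o(\bar\eta),\qquad \mathbb E|N^*-n|^2=O(\bar\eta),$$

$$\mathbb E|N^*-n|^4\le C(\bar\eta^2+\mathbb E\eta_X^3)=o(\bar\eta).$$

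Now condition on training data in $\mathcal A$. Observations in the training zone have $Y_i=Y_i^*=0$. The others are independent, with densities proportional to $h_i$ off that zone. By (a), the normalizing constants are at least $\pi_is_i/t_0\ge1/C$.

Since $\int(\hat K_i-K_i)h_i=\int(\hat K_i-K_i)g_i$, condition (c) shows that $Y_i-Y_i^*$ has conditional mean $O(\epsilon_m\eta_i)$. Its conditional second moment is $O(\epsilon_mm\eta_i)$. Replacing $(s_i,s_i')$ by their estimates changes the average by at most $C\delta_m m^{-1}\sum_is_iY_i$. Hence

$$\mathbb E[|N-N^*|^21_{\mathcal A}]=o(\bar\eta),\qquad \mathbb E[|Y_i-Y_i^*|(1-L_i)1_{\mathcal A}]=o(\bar\eta), \tag{D.1}$$

where the second bound uses $(1-\ell_x)h_x=g_x$.

Define

$$\mathcal G=\mathcal A\cap\{|N-n|\le\epsilon,\ \Delta\le\epsilon\},\qquad z=|N-n|+\delta_m,\qquad e=\delta_m+z^2+\bar\eta+\Delta .$$

Markov's inequality gives $P(\mathcal G^c)=o(\bar\eta)$. On $\mathcal G$ we have $\tau=\psi(v_0-N_0)+O(\delta_m)$, so $|\tau|\le Cz$. Also $z,e\le C\epsilon$ there. The moment bounds imply

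$$\mathbb E[\tau^21_{\mathcal G}]\le\psi^2r_0^2\sigma^2+o(\bar\eta),\qquad \mathbb E[z^21_{\mathcal G}]\le C\bar\eta,\qquad \mathbb E[e^21_{\mathcal G}]\le C\epsilon^2\bar\eta+C/m. \tag{D.2}$$

**Step 2: the weights.** Work on $\mathcal G$. The positive parts in Algorithm 1 are inactive, so $mB_i=Y_i\Gamma_i(N)$, where

$$\Gamma_i(N)=\frac{\alpha(\hat s_i+\tau\hat s_i')}{N_0+\tau N_1},\qquad \tau=\hat\psi(\hat v_0-N_0).$$

These functions are uniformly Lipschitz on $\{|N-n|\le2\epsilon\}$.

Put $\rho_\tau=r_0+\tau f$. We have $N_0=v_0-\tau(t_0-\alpha)f+O(\delta_m)$ and $\tau N_1=\tau t_0f+O(z^2)$. Thus $N_0+\tau N_1=\alpha\rho_\tau+O(e)$.

Replacing $Y_i$ by $\hat K_i(u)$ moves $N$ by $O(\eta_i)$, and $\int\hat K_i=1$. Therefore

$$mW_i=W_i^*+O(e+\eta_i),\qquad W_i^*:=\frac{s_i+\tau s_i'}{\rho_\tau}=\frac{s_i}{r_0}+O(z). \tag{D.3}$$

**Step 3: the number of rejections.** Choose $t_-<t_0$ in $I$ and $p_0>0$ such that, for all $x$,

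$$c_x(t_-)\le s_x-2p_0,\qquad c_x(t_1)\ge s_x+2p_0.$$

By (b), $c_x(t-\delta_m)\le\hat c_x(t)\le c_x(t+\delta_m)$. Hence on the rejection zone

$$c_i(L_i-2\delta_m)\le S_i\le c_i(L_i+2\delta_m).$$

Use (a) and the Lipschitz property of $c_x$ on $I$, treating $L_i\le t_-$ separately. This gives

$$\begin{aligned}S_i\le p&\ \Longrightarrow\ \bar S_i\le p+C\delta_m&&\text{if }p\ge s_i-p_0,\\ \bar S_i\le p-C\delta_m&\ \Longrightarrow\ S_i\le p&&\text{if }|p-s_i|\le p_0.\end{aligned}\tag{D.4}$$

The set $\{\ell_x\le t_0\}$ maximizes the integral of $h_x-\pi_x/t_0$, and $\mathrm{Leb}\{c_x(\ell_x)\le p\}\le p$. Thus, for every $p\ge0$,

$$P(\bar S\le p\mid X=x)\le P(L\le t_0\mid X=x)+\frac{\pi_x}{t_0}(p-s_x). \tag{D.5}$$

For $|p-s_x|\le2p_0$, the left side has the Lipschitz derivative $\pi_x/c_x^{-1}(p)$. There the two sides differ by $O((p-s_x)^2)$.

Let $M(\rho)=m^{-1}\#\{i:S_i\le\rho mW_i\}$, and write $\rho=\rho_\tau+\omega\le1$. By (D.3), the thresholds are

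$$\rho mW_i=s_i+\tau s_i'+\omega W_i^*+O(e+\eta_i).$$

Using (D.4), we can bound the count by counts in halfspaces of the kind defining $\Delta$. Apply (D.5), with $\mathbb E[\pi_Xs_X']=t_0f$ and $\mathbb E[\pi_Xs_X]=\alpha r_0$. For a small constant $\omega_0>0$, we obtain

$$\begin{aligned}M(\rho)-\rho&\le-(1-\alpha/t_0)\omega+C(z|\omega|+e)&&\text{if }\omega\ge-\omega_0,\\ M(\rho)-\rho&\ge-(1-\alpha/t_0)\omega-C(z|\omega|+\omega^2+e)&&\text{if }|\omega|\le\omega_0.\end{aligned}$$

For a large constant $C'$ and small $\epsilon$, it follows that $M(\rho)<\rho$ whenever $\omega>C'e$, while $M(\rho)\ge\rho$ at $\omega=-C'e$. The function $M$ is nondecreasing and takes values in multiples of $1/m$. So $M(\rho)\ge\rho$ implies $R/m\ge\rho$, and we conclude that

$$r=r_0+\tau f+O(e)\quad\text{on }\mathcal G. \tag{D.6}$$

**Step 4: the unused level.** Suppose that $\mathcal G$ holds and $B_i>0$. Then $U_i$ is outside the training zone, so $\mathcal D_i$ is the actual design.

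Setting $Y_i=S_i=0$ changes each $mW_j$ by $O(\eta_{\max})$ and alters one of the $S_j$. Step 3 therefore applies with $e+\eta_{\max}$ in place of $e$, and gives $R_i/m=r_0+O(\epsilon)$. Hence $p=R_iW_i^\circ$ satisfies $|p-s_i|\le p_0$.

Now $\hat c_i(t_-)<p<\hat c_i(t_1-\delta_m)$, so $\hat c_i$ takes the value $p$ by continuity. The set $\{\hat c_i(a_i)\le p\}$ consequently has measure $p$. It is contained in $\{\ell_i\le t_1\}\subset\mathcal Z_i$. This shows that $\mathcal E_i$ holds.

On $\mathcal G$ we have $\sum_iB_i=\alpha$ and $mB_i\le(1+C\epsilon)s_iY_i/r_0$. Also $\mathbb E[s_iY_i^*(1-L_i)]=r_0b$. By (C.2) and (D.1),

$$\alpha-\mathbb EQ\le\alpha P(\mathcal G^c)+\mathbb E\Big[1_{\mathcal G}\sum_iB_i(1-L_i)\Big]\le b+C\epsilon\bar\eta+o(\bar\eta). \tag{D.7}$$

**Step 5: the loss from fluctuation.** Work on $\mathcal G$ and put $t=t_0+\tau$. By (D.3) and (D.6),

$$RW_i=c_i(t)+O(e+\eta_i).$$

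By (D.4) and the lower bound on $c_i'$, the decision on $i$ agrees with $1\{L_i\le t\}$ unless $|L_i-t|\le C(e+\eta_i)$.

This exceptional set is a slab between two halfspaces, and $L$ has bounded conditional density on $I$. It therefore contains a fraction at most $Ce$ of the observations. It follows that

$$D(t)\le C(e^2+\Xi),\qquad \Xi:=\frac1m\sum_i\eta_i1\{|L_i-t_0|\le C\epsilon\},\qquad \mathbb E\Xi\le C\epsilon\bar\eta .$$

The definition of $D$ and (D.6) give

$$D(t_0)=D(t)+\int_{t_0}^t(r-\hat F)=\frac{f\tau^2}2+O(ze+e^2+\Xi).$$

The first identity in (A.4), with $y=\tau f+O(e)$, then gives

$$y(Q-\alpha)=q_1f^2\tau^2+O(ze+e^2+\Xi).$$

By (3.1), $\kappa q_1^2=(1+\lambda/r_0)/f-2\lambda q_1/r_0$. Hence the second identity in (A.4) yields

$$\mathcal L=\frac\kappa2(q_1f\tau)^2+O(ze+e^2+\Xi)\quad\text{on }\mathcal G.$$

Use $q_1f\psi r_0=1$, the inequality $ze\le\epsilon z^2+e^2/\epsilon$, and (D.2). Since $\mathcal L$ is bounded,

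$$\mathbb E\mathcal L\le\frac{\kappa\sigma^2}2+C\epsilon\bar\eta+o(\bar\eta)+\frac{C}{\epsilon m}. \tag{D.8}$$

Insert (D.7) and (D.8) into (A.3), apply (A.1), and rescale $\epsilon$. ∎

## Appendix E. Proofs for the working model and the examples

### E.1. Properties of the beta mixture

Each $h_x^\theta$ has a positive second derivative on $(0,1)$ and tends to infinity at both ends (Leung and Sun, 2022, Lemma C.1 and its proof). By the implicit function theorem, its minimizer and its floor are smooth in $(x,\theta)$.

For $t\in(0,1)$, the two solutions of $\ell_x^\theta(u)=t$ are likewise smooth in $(x,\theta,t)$. Hence $c_x^\theta(t)$ is smooth, with positive derivative in $t$. The function $\mathbb E[L\mid L\le t]$ increases strictly from $0$ to $\mathbb E\pi_X$. By compactness, Assumption 1 holds for each $\alpha\in(0,\mathbb E\pi_X)$, with any $I\ni t_0$ whose closure lies in $(0,1)$.

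Uniformly over compact parameter sets, $|\partial_\theta h|\le Ch\{1+|\log(u(1-u))|\}$, and $h$ grows at least as a negative power of $u(1-u)$. Thus $\partial_\theta\ell$ is bounded, and

$$\sup_{x,u}|\ell_x^{\theta'}(u)-\ell_x^\theta(u)|\le C|\theta'-\theta|. \tag{E.1}$$

### E.2. Proof of Corollary 4.1

In each case we compute $P_m$ and apply Theorem 3.3.

(a) Here $\eta_x\le\nu_x/\mathrm{Leb}\{g_x=0\}\le C/m$, so $P_m$ is bounded.

(b) By convexity, $\{g_x<\eta_x\}$ is an interval that shrinks to $\underline u_x$, uniformly in $x$. On it,

$$g_x(u)=\tfrac12h_x''(\underline u_x)(u-\underline u_x)^2(1+o(1)).$$

Put $\omega_x=\{2\eta_x/h_x''(\underline u_x)\}^{1/2}$. Integration gives

$$\nu_x\sim\tfrac43\eta_x\omega_x,\qquad \int(\eta_x-g_x)_+^2\sim\tfrac{16}{15}\eta_x^2\omega_x.$$

Consequently, uniformly in $x$,

$$\eta_x\sim\Big\{\frac{9\nu_x^2h_x''(\underline u_x)}{32}\Big\}^{1/3},\qquad \zeta_x=\eta_x-\frac1{2\nu_x}\int(\eta_x-g_x)_+^2\sim\frac35\eta_x .$$

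Substitution in (3.3) gives the stated constant. The same expansion shows that $K_x$ is within $o(1)$ in $L^1$ of the Epanechnikov density with centre $\underline u_x$ and half-width $\omega_x\sim\{3\nu_x/(2h_x''(\underline u_x))\}^{1/3}$. These approximations are also uniform over $\theta\in\Theta$ for volumes of order $1/m$.

(c) By reflection, take the sign to be positive. Then $\pi_x=1-w_x$ and $g_x(\Phi(z))=w_xe^{\mu z-\mu^2/2}$. Assumption 1 follows from

$$c_x(t)=1-\Phi\Big(\frac\mu2+\frac1\mu\log\frac{(1-w_x)(1-t)}{w_xt}\Big).$$

Write $\eta_x=w_xe^{-\mu y-\mu^2/2}$, so that $y\to\infty$ uniformly in $x$. With $\phi$ the normal density, for $k=1,2$,

$$\int(\eta_x-g_x)_+^k=\eta_x^k\phi(y)\int_0^\infty(1-e^{-\mu t})^ke^{-yt-t^2/2}\,dt\sim\eta_x^k\phi(y)\frac{k!\,\mu^k}{y^{k+1}} .$$

Since $\eta_x\phi(y)=w_x\phi(y+\mu)$ and $\nu_x\asymp1/m$, the case $k=1$ gives $y+\mu=\sqrt{2\log m}+o(1)$. The case $k=2$ gives $\zeta_x=\eta_x\{1-O(1/y)\}$. Thus

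$$\zeta_x\sim w_x\exp\big(\mu^2/2-\mu\sqrt{2\log m}\big)$$

uniformly in $x$, and (3.3) gives the claim. ∎

### E.3. Proof of Theorem 3.4

Condition on the pilot sample. Rejecting nothing corresponds to a design with $\mathcal Z_x=\emptyset$ and $\hat K_x=0$, and the decision to do so uses only training data. Theorem 3.2 therefore gives FDR control. For the power statement, let $\theta$ be the true parameter.

**Identifiability.** Fix a nondegenerate compact interval $J\subset(0,1)$. The map from $(\pi_l,\pi_r,k_l,k_r)$ to $h\in L^2(J)$ is smooth. It is injective and has injective derivative, for the following reason.

By analyticity, an identity on $J$ extends to $(0,1)$. As $u\to0$, we have $h\sim A_lu^{k_l-1}$, where $A_l=\pi_l/B(k_l,\gamma_l)$. This determines $k_l$ and $\pi_l$. A directional derivative of $h$ has singular part

$$(\dot A_l+A_l\dot k_l\log u)\,u^{k_l-1}(1-u)^{\gamma_l-1},$$

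which is bounded only if $\dot A_l=\dot k_l=0$. The limit $u\to1$ handles the other two parameters.

The map is therefore bi-Lipschitz on compact sets. So are the logistic links.

Now suppose that all training zones lie in a fixed compact subinterval of $(0,1)$, and that each contains an interval of length at least $1/C$. Each then contains one of finitely many fixed intervals $J$. Since $\mathbb E[\tilde X\tilde X^T]$ is nonsingular,

$$\mathbb E\int_{\mathcal T_X}(h_X^{\theta'}-h_X^\theta)^2\ge|\theta'-\theta|^2/C\qquad(\theta'\in\Theta). \tag{E.2}$$

**Estimation error.** Consider a fit to $k\ge m^{1/4}$ observations with such zones. The left side of (E.2) is the population excess of criterion (3.4), per observation.

The summands of (3.4) have bounded first and second derivatives on the convex hull of $\Theta$. Apply Hoeffding's inequality on a grid of mesh $1/m$. With probability $1-O(m^{-2})$, the empirical and population gradients then differ everywhere by at most $C\sqrt{\log m/k}$. On this event the minimizer $\hat\theta$ satisfies

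$$0\ge|\hat\theta-\theta|^2/C-C|\hat\theta-\theta|\sqrt{\log m/k}.$$

Thus $|\hat\theta-\theta|\le C\sqrt{\log m/k}$.

The quantities $F(t)$, $F'(t)$ and $\mathbb E[\pi_Xc_X(t)]$ are covariate averages of smooth functions of $(x,\theta,t)$. The same grid argument bounds their plug-in errors by $C\sqrt{\log m/k}$, uniformly on $I$.

The threshold $t_0$ is the unique root in $(0,1)$ of $\mathbb E[\pi_Xc_X(t)]-\alpha F(t)$, and the derivative there is $(t_0-\alpha)f>0$. The fitted root is also unique. Hence the fitted $t_0,r_0,f$ have errors of the same order. So do the fitted $v_0,\psi,\lambda,\kappa,s_x,s_x'$, uniformly in $x$.

**Accuracy of the design.** Apply these bounds to the pilot. With probability $1-O(m^{-2})$,

$$|\tilde\theta-\theta|+|\tilde t-t_0|\le C\sqrt{\log m/m_0}.$$

Fix any sequence of such pilot outcomes. By (E.1), condition (a) of Definition D.1 holds for suitable $t_1,t_2$ and $I$. Also, $\ell_x$ stays in a compact subset of $(0,1)$ on $\mathcal T_x$. Each $\mathcal T_x$ is a union of two intervals with total length bounded below. The zones thus meet the requirements for (E.2), and they avoid a fixed neighbourhood of $\underline u_x$.

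The second fit now satisfies (b) with

$$\delta_m=C\sqrt{\log m/m}=o(m^{-1/3}),$$

outside an event of probability $O(m^{-2})$. Here $\bar\eta\asymp m^{-2/3}$.

By Appendix E.2, the true and fitted mirrors are asymptotically Epanechnikov densities with widths of order $m^{-1/3}$. Their centres differ by $O(\delta_m)$, and the ratio of their widths tends to one. The fitted mirror has height $O(m^{1/3})$ and is supported within $O(m^{-1/3})$ of $\underline u_x$. This proves (c), and shows that Step 4 runs Algorithm 1.

Proposition D.2 applies along every sequence of good pilot outcomes, and hence uniformly over them. The pilot costs at most $m_0$ discoveries, and bad pilot outcomes cost $O(1/m)$. Therefore

$$\mathrm{Reg}_m\le m_0+(1+o(1))P_{m-m_0}+O(1/m)=(1+o(1))P_m .$$

Theorems 3.1 and 3.3 complete the proof. ∎

### E.4. Proof of Corollary 4.2

Regret $O(m^{1/3})$ implies (B.1). By (A.3) and (A.5), it also implies $\alpha-\mathbb EQ\le Mm^{-2/3}$ for some constant $M$.

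Repeat Steps 1–3 of Appendix B with volume $k\nu_x$, for a fixed large $k$. By Appendix E.2, this multiplies $A\asymp m^{-2/3}$ by $k^{2/3}(1+o(1))$, while $\operatorname{Var}\Lambda$ remains $O(m^{-2/3})$.

For $k$ large enough, (B.2) and (B.4) force $|\operatorname{Cov}(\Lambda,Q)|\ge m^{-2/3}$ for all large $m$. The Cauchy–Schwarz inequality gives $\liminf m^{2/3}\operatorname{Var}Q>0$. Finally, $\operatorname{Var}(\mathrm{FDP})\ge\operatorname{Var}Q$, because $Q$ is a conditional mean of the FDP. ∎

### E.5. Levels at which Assumption 2 holds

In Examples 2.2 and 2.3, the law of $L$ has a smooth positive density on $(0,1)$. The oracle curve is therefore the graph of a continuous function $d=\Psi(q)$ on $[0,\mathbb E\pi_X]$. It is twice continuously differentiable in the interior, and $\Psi(0)=0$. At threshold $t$ its slope is $F(t)(1-t)/(t-q)$, which tends to zero at the right endpoint.

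For $0<\lambda<\sup_q\Psi(q)/q$, all maximizers of $\Psi(q)-\lambda q$ are thus interior. The maximum is a convex function of $\lambda$. It is differentiable outside a countable set, and wherever it is differentiable the maximizer is unique.

By Sard's theorem, the critical values of the continuously differentiable function $\Psi'$ form a null set. So for almost every such $\lambda$, the unique maximizer $\alpha$ has $\Psi''(\alpha)<0$. This is Assumption 2. ∎
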